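# Worst-case learning curves of Kernel Ridge Regression at a decision boundary: the role of the parity of the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Tomasini, Sclocchi and Wyart tested the spectral bias prediction for Kernel Ridge Regression on the task $f^*(x)=\mathrm{sign}(x_1)$, with a Laplace kernel and a density that vanishes as a power law at the decision boundary. In that family, the slowest learning curve they predict is $P^{-1/d}$. We ask how slow learning can be when the density across the boundary is an arbitrary bounded function with light tails. Spectral bias still predicts an error $O(P^{-1/d})$. We prove that the true answer depends on the parity of the dimension: (i) for odd $d\ge3$, the worst ridgeless test error is of order $P^{-1/(d^2-d+1)}$; (ii) for even $d$, it decays at most logarithmically. We also determine the worst-case error for every ridge, up to constants for odd $d$ and up to a logarithmic factor for even $d$. Although the labels are noiseless, a positive ridge improves the exponent, and no ridge restores $P^{-1/d}$.

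## 1 Introduction and Motivations

Kernel Ridge Regression (KRR) estimates a function $f^*$ from $P$ examples by the minimizer $f_P$ of
$$\sum_{i=1}^P|f^*(x_i)-f(x_i)|^2+\lambda\|f\|_K^2 .$$
The limit $\lambda\to0^+$ is the interpolant of smallest kernel norm. We measure performance by the mean square test error $\varepsilon_t$, averaged over the training set.

**Spectral bias:** Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the kernel under the data distribution, and let $c_\rho$ be the coefficients of $f^*$ in the eigenbasis. According to [SGW20, BCP20], the ridgeless test error should be of order
$$\varepsilon_B=\sum_{\rho\ge P}c_\rho^2 .$$
This was examined in [TSW22] for the Laplace kernel, the labels $\mathrm{sign}(x_1)$ and a density behaving as $|x_1|^\chi$, $\chi\ge0$. By a proof for $d=1$ and scaling arguments for $d>1$, that work finds $\varepsilon_t\sim P^{-(1+\chi)/(d+\chi)}$. The exponent differs from that of $\varepsilon_B$ when $\chi>0$, but the failure is mild. The exponent is never below $1/d$, and its ratio to the predicted one tends to 1 as $d\to\infty$.

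A power law is only one way to arrange data around a decision boundary. *If the kernel, the labels and the geometry are kept, which density profile is the hardest, and how hard is it?*

**Rigorous bounds:** Existing results do not answer this question. The noiseless rates of [LZL23, LPW24, CLKB24] require control of the eigenfunctions. The interpolation estimates of [NWW06] for rough targets depend on how evenly the points are spread. For arbitrary distributions, [MR22] gives a bound with a prefactor $(1+1/\lambda)^2$, which is void without ridge. Bounds through $\|f_P\|_K^2/P$, as in [LR21], give only $O(1)$ for our task. With label noise, Laplace interpolation is known to be inconsistent [RZ19]. The restriction to odd $d$ in that work was technical and was removed in [Buc22].

### 1.1 This Paper

- In Section 3 we find the worst-case ridgeless exponent. It is $1/(d^2-d+1)$ for odd $d$ and $0$ for even $d$. We also show that $\varepsilon_B\lesssim P^{-1/d}$ for every profile.
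- In Section 4 we find the worst-case error as a function of the ridge, and deduce the best ridge.
- In Section 5 we show that the worst exponent is attained by fixed profiles, and in fact by generic ones.

The proofs are in the Appendices. They borrow the leave-one-out method (see [MR22, LR21]) and the bump interpolants of [RZ19]. For odd $d$ we use weighted positivity, in the spirit of the theory of the polyharmonic equation in [MM14], where the parity of the dimension also matters. The picture of many sparse constraints acting as one penalty comes from homogenization [CM82].

## 2 Our model

Let $d\ge2$. As in [TSW22], the data lie on the cylinder $\mathcal C=\mathbb R\times S^{d-1}\subset\mathbb R^{d+1}$. We write $x=(z,y)$ and $dx=dz\,dy$, where $dy$ is the uniform probability on the sphere. The kernel and the task are
$$K(x,x')=e^{-|x-x'|/\sigma},\qquad f^*(x)=\mathrm{sign}(z).$$
The training points are i.i.d. with law $p(z)\,dx$. For a fixed $A\ge2$, the *profile* $p$ ranges over
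$$\mathcal P=\Big\{p:\ 0\le p(z)\le Ae^{-|z|},\ \int p\,dz=1\Big\}.$$
Each profile $p\propto|z|^\chi e^{-z^2}$ of [TSW22] belongs to $\mathcal P$ once $A$ is large enough. We study
$$\varepsilon_t(P,\lambda;p)=\mathbb E\int p\,(f_P-f^*)^2dx,\qquad \varepsilon_w(P,\lambda)=\sup_{p\in\mathcal P}\varepsilon_t(P,\lambda;p).$$
Unless stated otherwise, the constants $c,C$ and those in $\lesssim,\asymp$ depend only on $d,\sigma,A$, and $P$ exceeds such a constant.

## 3 Test Error analysis

**Theorem 3.1 (Ridgeless test error).** *For odd $d\ge3$,*
$$\varepsilon_w(P,0)\asymp P^{-\frac1{d^2-d+1}} .$$
*For even $d$,*
$$(\log P)^{-1-\frac1d}\lesssim\varepsilon_w(P,0)\lesssim1 .$$

The exponents for $d=2,3,4,5,6,7$ are thus $0,\frac17,0,\frac1{21},0,\frac1{43}$. At $d=1$ the first formula reduces to the rate $1/P$ of [TSW22].

The theorem is the case $\lambda=0$ of Theorem 4.1, proved in Appendices C and D. Here is the heuristic picture.

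Place a slab of thickness $t$ and unit density across the decision boundary. Surround it by a gap of width of order one and mass $1/P$, which often contains no training point. The spacing $\ell$ of the points along the slab satisfies
$$Pt\,\ell^{d-1}\sim1 .$$
The kernel norm is a Sobolev norm of order $(d+1)/2$, and the predictor has two ways to fit the labels in the slab.

- It can put a bump on each point. The total squared norm is $\ell^{-d}$.
- It can fit part of the labels by a polynomial $(z/t)^j$, continued through the gap. The squared norm is $t^{-2j}$.

When $t^{-2j}\sim\ell^{-d}$ it uses both. It then reaches values of order $t^{-j}$ in the gap, and $\varepsilon_t\sim t^{-2j}/P$.

The polynomial does extend through the gap, unless it is cheaper to cut it off near the slab. By the trace theorem, this restricts us to $j\le d/2$. Parity enters because $j$ is an integer. For odd $d$, taking $j=(d-1)/2$ gives $t\sim P^{-d/(d^2-d+1)}$ and the stated rate. For even $d$, taking $j=d/2$ gives $t\sim\ell\sim P^{-1/d}$ and an error of order one, up to a logarithm due to the borderline trace.

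The upper bound for odd $d$ shows that no other profile does worse.

### 3.1 Comparison with the spectral bias

**Proposition 3.2.** *For every $p\in\mathcal P$, $\ \varepsilon_B\lesssim P^{-1/d}$.*

The proof is in Appendix A. In the worst case, the ratio of the true exponent to the predicted one is therefore at most $d/(d^2-d+1)$, which tends to zero. The agreement in large dimension found for power laws does not extend to general profiles.

## 4 Role of ridge $\lambda$

Set $\Lambda=1$ for odd $d$ and $\Lambda=\log P$ for even $d$. Define the *overshoot error*
$$\varepsilon_o(P,\lambda)=\begin{cases}\min\Big\{P^{-\frac1{d^2-d+1}},\ \lambda^{-1}(\lambda/P)^{\frac1d}\Big\},&d\text{ odd},\\[2mm] \min\Big\{1,\ \lambda^{-1}(\lambda/P)^{\frac1{d+1}}\Big\},&d\text{ even},\end{cases}$$
where the second entries are $+\infty$ at $\lambda=0$.

**Theorem 4.1 (All ridges).** *For $d\ge2$, uniformly in $0\le\lambda\le P$,*
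$$(\lambda/P)^{\frac1{d+1}}+\Lambda^{-1-\frac1d}\,\varepsilon_o\ \lesssim\ \varepsilon_w(P,\lambda)\ \lesssim\ (\lambda/P)^{\frac1{d+1}}+\varepsilon_o. \tag{1}$$

The first term is the replica scaling obtained in [TSW22] for $\chi=0$. It increases with $\lambda$, while $\varepsilon_o$ does not. The two terms cross at a ridge $\lambda_w^*$, which therefore minimizes the order of the worst-case error:

| | $\varepsilon_w(P,0)$ | $\lambda_w^*$ | $\varepsilon_w(P,\lambda_w^*)$ |
|---|---|---|---|
| odd $d$, up to constants | $P^{-\frac1{d^2-d+1}}$ | $P^{-\frac1{d^2+d-1}}$ | $P^{-\frac d{d^2+d-1}}$ |
| even $d$, up to logarithms | $1$ | $1$ | $P^{-\frac1{d+1}}$ |

For $d=3$, the ridge $P^{-1/11}$ improves the exponent from $1/7$ to $3/11$. Spectral bias predicts at least $1/3$ with no ridge at all.

## 5 Fixed data distributions

The slab of Section 3 depends on $P$, but a single profile can contain such structures at infinitely many scales. Define the ridgeless exponent of $p$ by
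$$\beta(p)=\liminf_{P\to\infty}\frac{-\log\varepsilon_t(P,0;p)}{\log P}.$$
It is the supremum of the $\beta$ for which $\varepsilon_t=O(P^{-\beta})$.

**Theorem 5.1 (Generic profiles).** *Equip $\mathcal P$ with the $L^1$ distance. For all $p$ in a dense $G_\delta$ subset, $\beta(p)=1/(d^2-d+1)$ if $d$ is odd, and $\beta(p)=0$ if $d$ is even.*

In particular, in every even dimension there are fixed profiles, arbitrarily close to any of those in [TSW22], for which the test error is not $O(P^{-\beta})$ for any $\beta>0$. The proof is in Appendix C.

## 6 Conclusion

A thin layer of data at the decision boundary makes the Laplace kernel infer large normal derivatives and extrapolate them. The dimension fixes how many derivatives are extrapolated, and this determines the worst-case learning curve. The sum $\varepsilon_B$ does not detect the effect.

Three limitations remain. For even $d$ we obtain the exponent but leave a logarithmic gap in (1). For a fixed profile, the lower bound holds along a subsequence of sample sizes. Finally, the results concern the mean square error, which is sensitive to overshoot, and we make no claim about the misclassification rate.

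## Appendix A. Kernel norm and spectral bias

Throughout, $s=(d+1)/2$, and $j=\lfloor d/2\rfloor$ is the largest integer strictly below $s$. We write $\|u\|_r=\|(1-\Delta)^{r/2}u\|_{L^2(\mathcal C)}$, with inner product $\langle\cdot,\cdot\rangle_r$.

**Lemma A.1.** *We have $\|u\|_K\asymp\|u\|_s$, and for some $c_0>0$,*
$$|\langle u,v\rangle_K-c_0\langle u,v\rangle_s|\lesssim\|u\|_{s-1}\|v\|_s. \tag{2}$$
*If $g(z)$ is smooth with compact support, there is a Schwartz function $w(z)$ such that $\langle u,g\rangle_K=\int uw\,dx$ for all $u\in H^s$.*

*Proof.* The integral operator of $K$ on $L^2(dx)$ multiplies $e^{iqz}Y_l(y)$ by a number $\hat K(q,l)$, where $Y_l$ is a spherical harmonic of degree $l$. This number is continuous in $q$. It is positive, because $K$ is a mixture of Gaussians $e^{-2a}e^{-a(z-z')^2}e^{2ay\cdot y'}$, whose multipliers are positive. The form $\langle\cdot,\cdot\rangle_K$ has multiplier $1/\hat K$. With $\zeta^2=1+q^2+l(l+d-2)$, the first two claims thus follow from
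$$\hat K=c_0^{-1}\zeta^{-d-1}(1+O(1/\zeta)). \tag{3}$$

To prove (3), split $K$ with a smooth even cutoff in $z-z'$. The far part is smooth and decays exponentially with all its derivatives, so its multiplier is $O(\zeta^{-n})$ for every $n$.

For the near part $T_0$, note that $K=K_1-|x-x'|K_2$, with $K_1,K_2$ smooth and $K_2=1/\sigma$ on the diagonal. In coordinates, the singular term has an expansion in homogeneous functions of $x-x'$ of degrees $1,2,\dots$. Such a kernel defines a classical pseudodifferential operator of order $-d-1$, whose principal symbol is the Fourier transform of the leading term [Tay11, Ch. 7, §2]. Here that symbol has the form $c_0^{-1}|\xi|^{-d-1}$.

Hence $(1-\Delta)^{d+1}T_0^2-c_0^{-2}$ has order $-1$. It is properly supported and commutes with translations in $z$, so it maps $L^2(\mathcal C)$ to $H^1(\mathcal C)$ boundedly. Its multiplier is therefore $O(1/\zeta)$. Together with $\hat K>0$, this gives (3).

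Finally, $\hat K(\cdot,0)$ has bounded derivatives of all orders and is $\gtrsim(1+|q|)^{-d-1}$. So $\hat w=\hat g/\hat K(\cdot,0)$ is a Schwartz function. ∎

**Local polynomials.** Cover the sphere by finitely many smooth embeddings of $[0,1]^{d-1}$, called *charts*. Boxes, polynomials and derivatives refer to the coordinates $\mathbb R\times[0,1]^{d-1}$, in which $dx$ is comparable to Lebesgue measure.

Let $|u|_{s,Q}$ be the $H^s$ seminorm on a box $Q$ (the Slobodeckij seminorm for even $d$). It vanishes on polynomials of degree at most $j$. For disjoint boxes, $\sum_Q|u|_{s,Q}^2\lesssim\|u\|_s^2$. If the sides of $Q$ are $\ell$ or $2\ell$, then the Bramble–Hilbert lemma [DS80], Sobolev embedding and scaling give a polynomial $\pi$ of degree at most $j$ with
$$\sup_Q|u-\pi|^2+\sum_{k\le j}\ell^{2k-d}\int_Q|\nabla^k(u-\pi)|^2\lesssim\ell\,|u|_{s,Q}^2. \tag{4}$$

**Steps.** For $0<r\le1\le R$, let $F_{r,R}(z)\in[-1,1]$ equal $\mathrm{sign}(z)$ for $r\le|z|\le R$ and vanish for $|z|\ge R+1$. Its three transitions are rescaled copies of a fixed smooth step. Since $\|F\|_s^2\asymp\|F\|_0^2+\|F'\|_{s-1}^2$, scaling gives
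$$\|F_{r,R}\|_K^2\lesssim r^{-d}+R. \tag{5}$$
Taking $r=\kappa^{1/(d+1)}$ and $R=1/r$, we get for $p\in\mathcal P$ and $0<\kappa\le1$
$$\min_v\Big\{\int p\,(v-f^*)^2dx+\kappa\|v\|_K^2\Big\}\lesssim\kappa^{\frac1{d+1}}. \tag{6}$$

*Proof of Proposition 3.2.* The minimum in (6) equals $\sum_\rho c_\rho^2\,\kappa/(\kappa+\lambda_\rho)$. Taking $\kappa=\lambda_P$ gives $\varepsilon_B\lesssim\lambda_P^{1/(d+1)}$. It remains to show that $\lambda_P\lesssim P^{-(d+1)/d}$.

Fix $\ell\le1$. For each integer $n$ with $\ell_n=\ell e^{|n|/(d+1)}\le1$, divide $[n,n+1]\times[0,1]^{d-1}$ into cubes of side $\asymp\ell_n$, in every chart. This uses $O(\ell^{-d})$ cubes, and $p\lesssim\ell^{d+1}$ outside them. If $u$ is orthogonal on each cube to the polynomials of degree at most $j$, then (4) gives $\int pu^2\lesssim\ell^{d+1}\|u\|_K^2$. These are $O(\ell^{-d})$ linear conditions, so the min-max principle concludes. ∎

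**Bumps.** Given points $x_1,\dots,x_N$, set
$$\delta_i=\min\{1,\min_{i'\ne i}|x_i-x_{i'}|\},\qquad R=\max\{1,|z_1|,\dots,|z_N|\}.$$
For $p\in\mathcal P$ we have $\mathbb ER\lesssim\log N$. Let $b$ be a smooth radial function supported in the unit ball, with $b(0)=1$. For radii $r_i\le\delta_i/2$, put $b_i(x)=b((x-x_i)/r_i)$. Then
$$\Big\|\sum_ia_ib_i\Big\|_K^2\lesssim\sum_i a_i^2/r_i. \tag{7}$$
To see this, embed $\mathcal C$ in $\mathbb R^n$ with $n$ odd. There the kernel norm is equivalent to the Sobolev norm of integer order $(n+1)/2$, and the bumps have disjoint supports and squared norms $O(1/r_i)$. Restriction to $\mathcal C$ does not increase the kernel norm.

**Energy.** For labels $Y$ and Gram matrix $\mathbb K$, the predictor is $u=\sum_i\alpha_iK(\cdot,x_i)$ with $\alpha=(\mathbb K+\lambda)^{-1}Y$. Thus $Y_i-u(x_i)=\lambda\alpha_i$. Its energy is
$$\mathcal E=\alpha\cdot Y=\|u\|_K^2+\lambda|\alpha|^2=\min_v\Big\{\|v\|_K^2+\frac1\lambda\sum_i(v(x_i)-Y_i)^2\Big\}. \tag{8}$$
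For $\lambda=0$, the minimum is that of $\|v\|_K^2$ over interpolants. We also define
$$M(\ell)=\int_{-\ell}^{\ell}p\,dz,\qquad t(\ell)=\frac{\ell+\lambda}{N\ell^d}.$$
The function $t$ is decreasing.

**Lemma A.2.** *Let $p\in\mathcal P$, $Y_i=f^*(x_i)$ and $0\le\lambda\le N$.*

*(i) $\lambda\,\mathbb E\mathcal E\lesssim N(\lambda/N)^{1/(d+1)}$.*

*(ii) $\mathbb E\mathcal E\lesssim N$.*

*(iii) If $d\ge3$, $\ell\le1$ and $M(\ell)\le t(\ell)$, then $\mathbb E\mathcal E\lesssim\ell^{-d}+\log N$.*

*(iv) If $d\ge3$, then $\mathbb E\mathcal E^2\lesssim N^3$.*

*Proof.* Part (i) follows from (6) and (8).

The step $F_{\ell/2,R}$ has expected squared norm $O(\ell^{-d}+\log N)$ and fits every label with $|z_i|\ge\ell/2$. On average, at most $NM(\ell)$ points remain. Each can be left unfitted, at cost $O(1/\lambda)$ in (8), or fitted by a bump, at cost $O(1/\min\{\delta_i,\ell\})$. For such a point and $r\le\ell/2$,
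$$\mathbb P(\delta_i<r\mid x_i)\lesssim\min\{Nr^d,\ NM(\ell)r^{d-1}\}.$$
Whenever this is $O(r^2/\ell^2)$, the expected cost of a bump is $O(1/\ell)$.

For (ii), use bumps with $\ell=N^{-1/d}$ and $M(\ell)\lesssim\ell$. For (iii), if $\lambda\ge\ell$, leave the points unfitted and use $NM(\ell)/\lambda\le2\ell^{-d}$. If $\lambda<\ell$, use bumps and $NM(\ell)\le2\ell^{1-d}$.

For (iv), fit all the labels by bumps, so that $\mathcal E\lesssim\sum_i1/\delta_i$. The bound $\mathbb P(\delta_i<r)\lesssim Nr^3$ gives $\mathbb E\delta_i^{-2}\lesssim N$. ∎

## Appendix B. A thin layer of data constrains $j$ derivatives

Let $\ell\le L\le1$ be dyadic numbers, that is, powers of $1/2$. In a chart, a *block* is a dyadic cube of side $L$ in $[0,1]^{d-1}$. A *cell* is the product of $[-\ell,\ell]$ with a dyadic cube of side $\ell$.

**Lemma B.1.** *Draw $N$ points from any profile $p\le2A$. Suppose that $t=t(\ell)\le M(\ell)$ and $L\ge\ell\log^2N$. With probability at least $1-Ce^{-c\log^2N}$, in every chart at least a fraction $c$ of the cells above each block are good, in the following sense.*

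*A good cell $Q$ contains a training point. Moreover, let $v\in H^s(Q)$, $B\ge0$ and $a\in\mathbb R^N$ satisfy $|v(x_i)|\le B+\lambda|a_i|$ for all $x_i\in Q$. Then for $0\le k\le j$,*
$$\ell^{2k-d}\int_Q|\nabla^kv|^2\le C\Big(\frac\ell t\Big)^{2j}\Big(B^2+\ell\,|v|_{s,Q}^2+\ell\lambda\sum_{x_i\in Q}a_i^2\Big). \tag{9}$$

*Proof.* Put $n=Nt\ell^{d-1}=1+\lambda/\ell$, and note that $t\le4A\ell$. Extend the sample to an infinite sequence, and keep its first $N'$ points, where $N'$ is an independent Poisson variable of mean $N/2$. Except with probability $e^{-cN}$, these are all training points. Within a chart, the contents of the cells are now independent. Each cell holds a Poisson number of points, of mean at least $c_1n$. Given their number, they are i.i.d. with density at most $C\ell/(t|Q|)$.

For a polynomial $\pi$ of degree at most $j$ and a measurable $E\subset Q$, the Remez inequality [BG73] states that
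$$\sup_Q|\pi|\le(4d|Q|/|E|)^j\sup_E|\pi|.$$
Hence, with $\eta=c(t/\ell)^j$, each set $E_\pi=\{x\in Q:|\pi(x)|\ge\eta\sup_Q|\pi|\}$ has conditional probability at least $1/2$.

The $E_\pi$ are nonnegativity sets of polynomials of degree at most $2j$, so their VC dimension is bounded in terms of $d$. By uniform convergence [VC71], there is $n_0(d)$ with the following property. If the cell holds at least $n_0$ points, then with probability at least $1/2$ every $E_\pi$ contains at least a quarter of them.

Since $n\ge1$, the cell holds at least $\max\{n_0,c_1n/2\}$ points with probability bounded below. So, with probability bounded below, every $E_\pi$ contains at least $c_1n/8$ points.

Such a cell is good. Given $v$, take $\pi$ from (4). At the training points of $E_\pi$,
$$\eta\sup_Q|\pi|\le B+\lambda|a_i|+C\ell^{1/2}|v|_{s,Q}.$$
Square, average over these points and use $\lambda/n\le\ell$. This bounds $\sup_Q|\pi|^2$ by the right side of (9). Then (9) follows from (4) and $\ell^{2k-d}\int_Q|\nabla^k\pi|^2\lesssim\sup_Q|\pi|^2$.

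Each block carries at least $\log^2N$ cells. There are $O(\ell^{1-d})=O(N)$ blocks, because $n\ge1$ and $t\le1$. Hoeffding's inequality and a union bound finish the proof. ∎

## Appendix C. Proofs of the lower bounds

Call a profile $p_0$ *gapped* if, for some $0<r\le1/2$ and $\theta>0$, it vanishes on $(-r,r)$ and
$$\theta e^{-z^2}\le p_0(z)\le(1-\theta)Ae^{-|z|}\quad\text{for }|z|\ge r.$$
Gapped profiles are dense in $\mathcal P$. Indeed, mix $p$ with a small amount of $e^{-|z|}/2$, remove a much smaller interval $(-r,r)$, and normalize.

**Proposition C.1.** *Let $p_0$ be gapped and $0\le\lambda\le1$. For large $P$ there are profiles $p_P\in\mathcal P$, converging to $p_0$ in $L^1$, with*
$$\varepsilon_t(P,\lambda;p_P)\gtrsim\Lambda^{-1-1/d}\,\varepsilon_o(P,\lambda).$$
*Here the constants may also depend on $r$ and $\theta$.*

*Proof.* Let $N=P$. The quantity $\ell^d/t(\ell)^{2j}$ increases with $\ell$ and changes by a bounded factor when $\ell$ doubles. Choose a dyadic $\ell$ such that, with $t=t(\ell)$,
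$$\ell^d\asymp\Lambda\,t^{2j}.$$
For odd $d$ this reads $P^{d-1}\ell^{d^2}\asymp(\ell+\lambda)^{d-1}$. For even $d$ it reads $P\ell^{d+1}\asymp\Lambda^{1/d}(\ell+\lambda)$. Solving gives
$$\ell^{-d}\asymp P\varepsilon_o\quad(d\text{ odd}),\qquad \ell^{-d}\gtrsim\Lambda^{-1/d}P\varepsilon_o\quad(d\text{ even}). \tag{10}$$
In both cases $P^{-1}\le\ell\le P^{-c}$ and $t\le\ell$.

Consider the mixture
$$p=\Big(1-t-\frac1P\Big)p_0+\mathbf 1_{[0,t]}+\frac1{2rP}\mathbf 1_{[-r,r]}.$$
With probability at least $1/4$, no training point comes from the last component. Conditionally on this, the points are i.i.d. from a profile bounded by $2A$ with $M(\ell)\ge t$. So Lemma B.1 applies with $L=1$. Also $R\le2\log P$, except with probability $O(1/P)$. We work on the intersection of these events, which has probability at least $1/5$.

*Step 1: polynomial labels cannot be fitted cheaply.* Fix $g\in C_c^\infty(-r,r)$ with $g(z)=z^j$ for $|z|\le r/2$. Let $u,\alpha,\mathcal E$ correspond to the labels $g(z_i)$. Apply (9) to $v=u-g$, with $B=0$, $a=\alpha$ and $k=j$. Since $|g|_{s,Q}=0$, every good cell satisfies
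$$\int_Q(\partial_z^ju-j!)^2\lesssim\ell\Lambda\Big(|u|_{s,Q}^2+\lambda\sum_{x_i\in Q}\alpha_i^2\Big).$$
The good cells of one chart have total volume $\gtrsim\ell$. Summing over them gives
$$\ell\lesssim\ell\Lambda\mathcal E+\int_{|z|\le\ell}(\partial_z^ju)^2dx.$$

For fixed $y$, split $\partial_z^ju$ at frequency $1/\ell$. By Cauchy–Schwarz, the squared supremum of the low-frequency part is at most
$$C\|u(\cdot,y)\|_{H^s(\mathbb R)}^2\int_{|q|\le1/\ell}(1+|q|)^{-2(s-j)}dq\lesssim\Lambda\|u(\cdot,y)\|^2_{H^s(\mathbb R)},$$
since $s-j$ is $1$ for odd $d$ and $1/2$ for even $d$. The high-frequency part has squared $L^2$ norm at most $C\ell\|u(\cdot,y)\|_{H^s(\mathbb R)}^2$. So $\int_{|z|\le\ell}(\partial_z^ju)^2dx\lesssim\ell\Lambda\mathcal E$, and therefore $\mathcal E\gtrsim1/\Lambda$.

*Step 2: the predictor is not small in $L^2$.* By (8) and Lemma A.1,
$$\mathcal E=\sum_i\alpha_ig(z_i)=\langle u,g\rangle_K=\int uw\,dx.$$
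Let $Z=\frac12\sqrt{\log P}$. Since $w$ is Schwartz, the region $|z|>Z$ contributes at most $C\mathcal E^{1/2}Z^{-2}$. This is at most $\mathcal E/2$, because $\mathcal E^{1/2}\gtrsim1/Z$. Hence
$$\|u\|_{L^2(|z|\le Z)}\gtrsim1/\Lambda.$$

*Step 3: return to binary labels.* Draw a threshold $\tau\in[0,t]$ with $\mathbb P(\tau\le z)=(z/t)^j$, and let $\bar f(z)=\mathbb E_\tau\,\mathrm{sign}(z-\tau)$. Then $\bar f=2(z/t)^j-1$ on $[0,t]$, and $\bar f=\mathrm{sign}(z)$ elsewhere. At every training point,
$$\bar f=2t^{-j}g+G,\qquad G(z)=F_{r/4,R+1}(z-r/2).$$
By (5) and (8), the predictor for the labels $G(z_i)$ has kernel norm $O(\sqrt{\log P})$. By linearity in the labels, the predictor $\bar f_P$ for $\bar f$ satisfies
$$\|\bar f_P-\bar f\|_{L^2(|z|\le Z)}\ge c\,t^{-j}/\Lambda-C\sqrt{\log P}\gtrsim t^{-j}/\Lambda.$$
We have $p\ge1/P$ on $|z|\le Z$. By (10), the expected test error for $\bar f$ is thus at least a constant times
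$$\frac{t^{-2j}}{P\Lambda^2}\asymp\frac{\ell^{-d}}{P\Lambda}\gtrsim\Lambda^{-1-1/d}\varepsilon_o.$$

The expected test error is a convex function of the target. So the same bound holds for the target $\mathrm{sign}(z-\tau)$, for some deterministic $\tau\in[0,t]$. By translation invariance it holds for $f^*$ under $p_P(z)=p(z+\tau)$. Since $t\to0$, this profile lies in $\mathcal P$ for large $P$ and converges to $p_0$. ∎

*Proof of the lower bound in Theorem 4.1.* Put $\kappa=\lambda/P$. Proposition C.1 gives the second term of (1) for $\lambda\le1$. For $\lambda\ge1$ we have $\varepsilon_o\le\kappa^{1/(d+1)}$. It remains to obtain the first term for $\lambda>0$.

Take $p=e^{-|z|}/2$ and a dyadic $\ell\le1$. By scaling, $\int_Q(f^*-\pi)^2\gtrsim\ell^d$ for every cell $Q$ and every polynomial $\pi$ of degree at most $j$. Use (4), sum over cells, and apply Lemma A.2(i):
$$\ell\lesssim\varepsilon_t+\ell^{d+1}\,\mathbb E\|f_P\|_K^2\lesssim\varepsilon_t+\ell^{d+1}\kappa^{-\frac d{d+1}}.$$
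Choosing $\ell$ close to a small constant times $\kappa^{1/(d+1)}$ gives $\varepsilon_t\gtrsim\kappa^{1/(d+1)}$. ∎

*Proof of Theorem 5.1.* The error $\varepsilon_t(P,0;p)$ is the integral of a fixed nonnegative function against $\prod_{i=1}^{P+1}p(z_i)\,dx_i$. By Fatou's lemma, it is lower semicontinuous on the complete metric space $\mathcal P$. Therefore the sets
$$U_n=\{p\in\mathcal P:\ \varepsilon_t(P,0;p)>\varepsilon_o(P,0)/\log^2P\ \text{ for some }P\ge n\}$$
are open. They are dense by Proposition C.1. By Baire's theorem, their intersection is a dense $G_\delta$. On it, $\beta(p)$ is at most the stated value. The upper bound in (1) gives the reverse inequality. ∎

## Appendix D. Proofs of the upper bounds

### D.1 Leave-one-out reduction and even $d$

Fix $p\in\mathcal P$ and let $N=P+1$. Let $u,\alpha,\mathcal E$ correspond to $N$ points with labels $f^*(x_i)$, and put $\Theta=(\mathbb K+\lambda)^{-1}$. The predictor trained without $x_i$ has residual $\alpha_i/\Theta_{ii}$ at $x_i$. Moreover,
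$$1/\Theta_{ii}=\min\{a^\top(\mathbb K+\lambda)a:\ a_i=1\}\lesssim\lambda+\delta_i.$$
For the inequality, take $a$ to be the $i$-th basis vector, or its difference with the basis vector of the nearest neighbour of $x_i$. Exchangeability, $\lambda^2|\alpha|^2\le\lambda\mathcal E$ and Lemma A.2(i) now give
$$\varepsilon_t\lesssim(\lambda/P)^{\frac1{d+1}}+\frac{\mathbb ES}N,\qquad S=\sum_i\delta_i^2\alpha_i^2. \tag{11}$$

Let $\Phi=\sum_i\delta_i^2\alpha_ib_i$, with radii $r_i=c\delta_i$. Then $S=\langle u,\Phi\rangle_K$, and $\|\Phi\|_K^2\lesssim S$ by (7). Hence
$$S\lesssim\mathcal E. \tag{12}$$
With Lemma A.2(i) and (ii), this proves the upper bound in (1) for even $d$. It also proves it for odd $d$ when $\lambda\ge1$.

### D.2 Odd $d$

Now $s=j+1$ is an integer and $2j=d-1$. The next proposition gains a factor $L$ over (12).

**Proposition D.1.** *Let $\ell,L,t$ be as in Lemma B.1, and suppose also that $L\ge\ell^dt^{1-d}$. On the event of that lemma,*
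$$S\lesssim L\mathcal E'+R,\qquad\text{where }\ \mathcal E'=\mathcal E+\ell^{-d}.$$

*Proof.* *Step 1: bounds in the layer $\mathcal L=\{|z|\le2L\}$.* Apply (9) to $u$, with $B=1$ and $a=\alpha$, and sum over the good cells of a chart. For $k\le s-1$,
$$\int_{\rm good}|\nabla^ku|^2\lesssim\ell^{d-2k}(\ell/t)^{d-1}(\ell^{1-d}+\ell\mathcal E)\le\ell^{d-2k}L\mathcal E'.$$
Let $V$ be the product of $[-2L,2L]$ with a block. Every $h\in H^1(V)$ satisfies
$$\int_Vh^2\lesssim\frac L\ell\int_{V\cap\,\rm good}h^2+L^2\int_V|\nabla h|^2.$$
Indeed, integration along $z$ bounds the integral of $h^2$ over the columns through the good cells. These columns fill a fixed fraction of $V$, so Poincaré's inequality extends the bound to $V$.

Apply this to $h=\nabla^ku$, sum over blocks, and use $\ell^{d-1-2k}\le L^{d-1-2k}$. Downward induction from $k=s$ gives
$$\|u\|_{H^k(\mathcal L)}^2\lesssim L^{2(s-k)}\mathcal E',\qquad0\le k\le s. \tag{13}$$

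*Step 2: a test function.* Let $\mu\ge1$ be a constant to be chosen. Until it is chosen, no implicit constant depends on it. If $2\mu L>1$, then (12) already proves the proposition, so assume $2\mu L\le1$.

Let $\omega(z)=L\,\omega_1(z/L)$, where $\omega_1$ is smooth, even and convex, vanishes on $[-1,1]$, and equals $|z|-3/2$ for $|z|\ge2$. Then $|\omega'|\le1$. For $i\ge2$, the derivative $\omega^{(i)}$ is supported in $\mathcal L$ and is $O(L^{1-i})$. Define the $H^s$ functions
$$F=F_{L,R},\qquad v=\frac{u-F}{1+\mu\omega},\qquad\psi=\omega v,$$
so that $u=F+v+\mu\psi$.

The function $F$ satisfies (13), because $L^{-d}\le\mathcal E'$. So does $v$, because the $k$-th derivative of $(1+\mu\omega)^{-1}$ is $O(L^{-k})$ on $\mathcal L$. Wherever $\omega(z_i)\ne0$, we have $u(x_i)-F(z_i)=-\lambda\alpha_i$. Thus
$$\langle u,\psi\rangle_K=\sum_i\alpha_i\psi(x_i)=-\lambda\sum_i\frac{\omega(z_i)\,\alpha_i^2}{1+\mu\omega(z_i)}\le0. \tag{14}$$

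*Step 3: weighted positivity.* Write $\partial=\partial_z$ and $D=(1-\Delta_y)^{1/2}$. Let $(\cdot,\cdot)$ and $|\cdot|$ be the inner product and norm of $L^2(dy)$. Since $s$ is an integer,
$$\langle f,h\rangle_s=\sum_{k=0}^s\binom sk\int(D^{s-k}\partial^kf,\,D^{s-k}\partial^kh)\,dz.$$
Let $e_f(z)=\sum_k\binom sk|D^{s-k}\partial^kf|^2$. This is comparable to $\sum_{k\le s}\int|\nabla^kf(z,y)|^2dy$.

Expand $\partial^k(\omega v)$ in $\langle v,\psi\rangle_s$ by the Leibniz rule. The terms containing $\omega$ sum to $\int\omega e_v$. The term containing $\omega'$ can be integrated by parts: with $h=D^{s-k}v$,
$$k\int\omega'\,(\partial^{k-1}h,\partial^kh)\,dz=-\frac k2\int\omega''\,|\partial^{k-1}h|^2dz.$$
By (13), this is $O(L\mathcal E')$. Each term containing $\omega^{(i)}$ with $i\ge2$ is at most $CL^{1-i}\|v\|_{H^{s-i}(\mathcal L)}\|v\|_{H^s(\mathcal L)}\lesssim L\mathcal E'$. Hence
$$\langle v,\psi\rangle_s=\int\omega\,e_v\,dz+O(L\mathcal E'). \tag{15}$$

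We also need a Hardy inequality. For $k\le s-1$ and $h=D^{s-1-k}v$, the same expansion and integration by parts give
$$\int\omega'\,(\partial^{k+1}(\omega h),\partial^kh)\,dz=\Big(k+\frac12\Big)\int\omega'^2\,|\partial^kh|^2dz+O(L^2\mathcal E').$$
The error collects the terms containing $\omega\omega''$ or $\omega'\omega^{(i)}$ with $i\ge2$, which are bounded by (13). No boundary terms appear, since $v$ and $\omega v$ lie in $H^s$. The left side is at most $\|\psi\|_s\|v\|_{s-1}$, and $\omega'^2=1$ outside $\mathcal L$. Summing over $k$, and using (13) inside $\mathcal L$, we obtain
$$\|v\|_{s-1}^2\lesssim\|\psi\|_s^2+L^2\mathcal E'. \tag{16}$$

The function $\psi$ vanishes for $|z|\le L$. Also $\int_{|z|\ge L}e_F\lesssim R$ and $\|F\|_{s-1}^2\lesssim R+L^2\mathcal E'$. So (2) gives
$$|\langle F,\psi\rangle_K|\lesssim(R+L^2\mathcal E')^{1/2}\|\psi\|_s.$$
Insert $u=F+v+\mu\psi$ in (14), and estimate $\langle v,\psi\rangle_K$ by (2), (15) and (16). The result is
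$$c_0\int\omega\,e_v\,dz+(c\mu-C)\|\psi\|_s^2\le C(L\mathcal E'+R).$$
Now fix $\mu$ so that $c\mu-C\ge1$.

Let $W(z)=\min\{1,L+|z|\}$. We have $W\le3L$ on $\mathcal L$ and $W\le6\omega$ outside it. Estimating $F$, $v$ and $\mu\psi$ separately, with (13) and (16), yields
$$\int We_u\,dz+\|u\|_{s-1}^2\lesssim L\mathcal E'+R. \tag{17}$$

*Step 4: bound on $S$.* Every block carries at least two good cells, so $\delta_i\lesssim W(z_i)$. If the constant in $r_i=c\delta_i$ is small, then $W\gtrsim\delta_i$ on the support of $b_i$. The supports are disjoint, so
$$\|\Phi\|_s^2\le\int\frac{e_\Phi}W\,dz\lesssim\sum_i\frac{\delta_i^4\alpha_i^2}{r_i\delta_i}\lesssim S.$$
By (2) and Cauchy–Schwarz,
$$S=\langle u,\Phi\rangle_K\lesssim\Big(\int We_u\,dz+\|u\|_{s-1}^2\Big)^{1/2}S^{1/2}.$$
With (17), this proves the proposition. ∎

*Proof of the upper bound in Theorem 4.1 for odd $d$ and $\lambda\le1$.* Let $\ell_0$ be the largest dyadic number with $\ell_0^d\le t(\ell_0)^{d-1}$. As in (10), $\ell_0^{-d}\asymp N\varepsilon_o$ and $\ell_0\le N^{-c}$.

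If $M(\ell_0)<t(\ell_0)$, then (12) and Lemma A.2(iii) give $\mathbb ES\lesssim N\varepsilon_o$, and (11) concludes.

Otherwise, let $\ell\le\ell_0$ be the smallest dyadic number with $M(\ell)\ge t(\ell)$. Since $M(\ell)\le2A\ell$, we have $\ell\gtrsim N^{-1/d}$. Lemma A.2(iii), applied at $\ell/2$, gives $\mathbb E\mathcal E'\lesssim\ell^{-d}$. Let $L$ be the smallest dyadic number with
$$L\ge\max\{\ell^d\,t(\ell)^{1-d},\ \ell\log^2N\}.$$
Then $L\le1$, because $\ell\le\ell_0$.

On the event of Lemma B.1, use Proposition D.1. The complement contributes $o(1)$ to $\mathbb ES$, by (12), Lemma A.2(iv) and Cauchy–Schwarz. Since $t(\ell)^{1-d}\le t(\ell_0)^{1-d}\le\ell_0^{-d}$,
$$\frac{\mathbb ES}N\lesssim\frac{t(\ell)^{1-d}+\ell^{1-d}\log^2N}N\lesssim\varepsilon_o+P^{-1/d}\log^2P.$$
For every $\lambda$, the right side of (1) is at least $P^{-d/(d^2+d-1)}$, and $d/(d^2+d-1)<1/d$. The last term is therefore absorbed, and (11) completes the proof. ∎
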